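# On Which Two-Layer ReLU Teachers Can Kernel Methods Compete with Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

On two-layer ReLU teachers, neural networks are known to outperform all linear estimators, including kernel ridge regression. That comparison is minimax, so it does not say whether a given kernel fails on a few teachers or on nearly all of them. We characterize the sets of teachers that a linear estimator can learn. Excess risk $\varepsilon$ is possible from $n$ samples only if every teacher neuron lies within angle $O(\varepsilon^{1/3})$ of a list of $O(n\varepsilon)$ directions fixed before the data are seen. Conversely, kernel ridge regression realizes every such list. For width $m$ and input dimension $d$, the teachers learned at rate $n^{-\gamma}$ therefore have Hausdorff dimension at most $m\min\{d,3/\gamma-2\}$, and this is attained. Almost no teacher is learned faster than $n^{-3/(d+2)}$. We also determine how much feature learning closes the gap. To reach the rate $1/n$, it is necessary and sufficient to learn the kernel from order $n^{2/3}$ labels, or to select it among order $n^{m(d-1)/3}$ candidates.

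## 1 Introduction

A common way to explain the advantage of deep learning is to compare it with all estimators that are linear in the labels. Their worst-case risk does not change when the target class is replaced by its convex hull [7, 13], so they perform poorly on highly non-convex classes. Akiyama and Suzuki [2] apply this argument to two-layer ReLU teachers of width $m\le d$ on the sphere $\mathbb S^{d-1}$. They give the rate $(\log n)/n$ for a student trained in two phases, and a minimax lower bound with exponent $(d+2)/(2d+2)$ for linear estimators.

These two statements have different scopes. The first concerns every teacher. The second provides one hard teacher, which may change with the kernel and with $n$. Since the teachers of [2] form a finite-dimensional family, we can ask a finer question: *on which teachers, and on how many, can a kernel method keep up with the network?*

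Existing results address other aspects of the separation. Parhi and Nowak [18] prove a linear minimax lower bound for a ball of infinitely wide networks, and [19, 21] determine the corresponding Kolmogorov widths. Worst-case bounds for Gaussian process regression appear in [11]. Dimension arguments [1, 3, 14] show that a kernel fails on average, or on most members of a nearly orthogonal family. Results for particular targets are available for particular kernels, such as rotation-invariant kernels in diverging dimension [10] and the neural tangent kernel [9]. To our knowledge, none of these works identifies the teachers on which an arbitrary kernel can succeed.

Our contributions are as follows.

- We show that a linear estimator can learn a teacher only if a short list, determined by the estimator, already contains approximations of all its neurons (Theorem 1). This gives the linear minimax risk of **every subclass** of teachers up to constants (Theorem 2).
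- We determine the best teacher-wise exponent on any set of teachers, and the largest Hausdorff dimension of a set learned at a given rate (Theorem 3). We also find, up to constants, the largest probability with which a linear estimator fits a random teacher to a given accuracy (Theorem 4).
- We give matching upper and lower bounds for kernels that are learned from part of the labels or selected from a finite family (Theorem 5).

**Other related work: superefficiency.** Le Cam [15] showed that in regular parametric models the efficiency bound can be beaten only on a null set. Nonparametric analogues and individual lower bounds are studied in [4, 6]. Our model is parametric, but the restriction to linear estimators makes the benchmark rate nonparametric, and each faster rate has its own exceptional dimension. Fractal dimensions also enter kernel learning rates through the support of the inputs [12]. Here the input distribution is fixed, and the dimension is that of a set of neurons.

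### 1.1 Notations

For functions, $\|\cdot\|$ is the $L_2(P_X)$ norm. For vectors and tensors it is the Euclidean norm. The operator and Hilbert–Schmidt norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm HS}$.

Let $\mathbb P$ be the space of lines through the origin in $\mathbb R^d$, with the angle $\angle\in[0,\pi/2]$ as its metric. Inside $\angle$, a nonzero vector stands for its line. The least number of balls of radius $\delta$ covering $A\subset\mathbb P$ is $N(A,\delta)$. The upper box dimension of $A$ is $\limsup_{\delta\to0}\log N(A,\delta)/\log(1/\delta)$. The packing dimension $\dim_PA$ is the infimum of those $s$ for which $A$ is a countable union of sets of upper box dimension at most $s$. The Hausdorff dimension satisfies $\dim_H\le\dim_P$ [8].

Unless they are called absolute, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the quantities $d,m,\sigma_0,v,U$ defined below.

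## 2 Problem settings

We use the regression model of [2], with $d\ge2$. The observations are
$$y_i=f_\theta(x_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $x_i$ are i.i.d. with the uniform law $P_X$ on $\mathbb S^{d-1}$. The noise variables are i.i.d. and independent of the inputs. They have mean zero and variance $v^2>0$, and $|\xi_i|\le U$. The expected excess risk of an estimator is
$$R(\hat f,\theta)=\mathbb E\|\hat f-f_\theta\|^2 .$$

### 2.1 Model of true functions

Write $\phi_w(x)=\max\{\langle w,x\rangle,0\}$. Fix $1\le m\le d$ and $0<\sigma_0<1$. A teacher is $f_\theta=\sum_{j=1}^ma_j\phi_{w_j}$, where $\theta=(a,W)$ belongs to
$$\Theta=\{\pm1\}^m\times\{W=(w_1\cdots w_m):\ \|W\|_2\le1,\ \sigma_m(W)>\sigma_0\}.$$
Here $\sigma_m(W)$ is the smallest singular value. The set $\Theta$ has dimension $md$, and "almost every teacher" refers to Lebesgue measure on it.

For $G\subset\Theta$, let $\mathrm{Dir}(G)\subset\mathbb P$ be the set of all lines spanned by a neuron $w_j$ of a teacher in $G$.

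## 3 Estimators

### 3.1 Linear estimators

An estimator is *affine* if
$$\hat f=\varphi_0(X,\cdot)+\sum_{i=1}^ny_i\,\varphi_i(X,\cdot),\qquad X=(x_1,\dots,x_n),$$
where the $\varphi_i$ are measurable and $\varphi_i(X,\cdot)\in L_2(P_X)$. It is *linear* if $\varphi_0=0$. A *linear method* is a sequence $(\hat f_n)$ of linear estimators, one for each sample size. The kernel may thus change with $n$ and depend on the inputs.

One family suffices for all our upper bounds. For a probability measure $\mu$ on $\mathbb S^{d-1}$, consider the random feature kernel
$$k_\mu(x,x')=\int\phi_w(x)\phi_w(x')\,d\mu(w),$$
with reproducing kernel Hilbert space norm $\|\cdot\|_\mu$. Let
$$\hat f_\mu=\arg\min_h\ \sum_{i=1}^n(y_i-h(x_i))^2+\|h\|_\mu^2 .$$

### 3.2 Estimators with a learned kernel

We consider two ways to let the kernel depend on the labels.

**Two-phase estimators.** In phase I, the functions $\varphi_i$ are chosen in any measurable way from the inputs and the first $n_0$ labels. In phase II, the resulting affine estimator is applied to the other labels. This includes training features on one batch and running ridge regression on a fresh batch, as in [5].

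**Selection estimators.** A family of $M$ affine estimators is fixed in advance. One of them is selected by an arbitrary rule that sees all the data. This includes cross-validation over a finite grid of kernels and ridge parameters.

We write $R_{\rm two}(n_0)$ and $R_{\rm sel}(M)$ for the minimax risks of these two classes over $\Theta$. The second infimum runs over both the family and the rule.

## 4 Excess risk analysis and its comparison

### 4.1 Which teachers a linear estimator can learn

A step in the analysis of [2], based on [23], shows that a student with small risk has a neuron near each teacher neuron. Our first theorem is a counterpart for linear estimators, whose "neurons" cannot depend on the data.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\hat f$ be affine, let $0<\varepsilon\le c\,\sigma_0^5d^{-1}\log^{-3/2}(2m/\sigma_0)$, and put*
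$$J=\left\lceil\frac{128m}{\sigma_0}\Big(1+\frac{n\varepsilon}{v^2}\Big)\right\rceil .$$
*There is a non-random list $\Lambda\subset\mathbb P$ of at most $J$ lines such that every teacher with $R(\hat f,\theta)\le\varepsilon$ satisfies*
$$\max_{j\le m}\angle(w_j,\Lambda)\le C\,(d\varepsilon/\sigma_0^2)^{1/3}\sqrt{\min\{d,\log J\}} .$$

The proof is in Appendix A. A unit neuron has squared norm $1/(2d)$, so $d\varepsilon$ is a relative error, and the theorem remains informative in high dimension.

In fixed dimension, both the length and the accuracy of the list are optimal. Define
$$R_{\rm lin}(G)=\inf_{\hat f\text{ linear}}\ \sup_{\theta\in G}R(\hat f,\theta).$$

**Theorem 2.** *Uniformly over all $n\geq1$ and all nonempty $G\subset\Theta$,*
$$R_{\rm lin}(G)\asymp\inf_{0<\delta\le1}\Big\{\delta^3+\frac{N(\mathrm{Dir}(G),\delta)}n\Big\}.$$
*The upper bound is attained by some $\hat f_\mu$.*

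The proof is in Appendix B. The usual entropy bounds for nonlinear estimators involve the logarithm of a covering number. Linear estimators pay for the covering number itself.

**Corollary 1.** *We have $R_{\rm lin}(\Theta)\asymp n^{-3/(d+2)}$. For any ball $G_\rho=\{a\}\times\{W:\|W-W_0\|_{\rm HS}\le\rho\}$ contained in $\Theta$,*
$$R_{\rm lin}(G_\rho)\asymp\frac1n+\Big(\frac{\rho^{d-1}}n\Big)^{3/(d+2)} .$$

Indeed, the two covering numbers have orders $\delta^{1-d}$ and $1+(\rho/\delta)^{d-1}$.

Hence the parametric rate is possible exactly when $\rho\lesssim n^{-1/3}$. The first phase of the algorithm in [2] is only required to reach a neighborhood of the teacher whose radius does not depend on $n$. Revealing that neighborhood to a linear estimator does not improve its rate. The separation therefore persists after the global search has been completed.

**Remark 1.** The exponent $3/(d+2)$ for the whole class is the spherical counterpart of the lower bound in [18], and it agrees with the widths in [19, 21]. The new content of Theorem 2 is its validity for every $G$. For $d\ge3$, Corollary 1 strengthens the lower bound of [2]. For $d=2$, it corrects the exponent $2/3$ stated there to $3/4$. That discrepancy comes from counting $\delta^{-d}$ spherical caps instead of $\delta^{-(d-1)}$.

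### 4.2 Excess risk for individual teachers

We now fix the teacher and let $n$ grow. For a linear method and $\gamma>0$, put
$$S_\gamma=\{\theta\in\Theta:\ R(\hat f_n,\theta)=O(n^{-\gamma})\},$$
where the implied constant may depend on $\theta$.

**Theorem 3.**

1. *For every nonempty $G\subset\Theta$,*
$$\sup\{\gamma:\ G\subset S_\gamma\text{ for some linear method}\}=\frac3{3+\dim_P\mathrm{Dir}(G)} .$$
*The supremum is unchanged if we allow only $\hat f_\mu$ with $\mu$ independent of $n$.*
2. *For $0<\gamma\le1$,*
$$\max_{\text{linear methods}}\dim_HS_\gamma=m\min\Big\{d,\ \frac3\gamma-2\Big\}.$$
*For $\gamma>1$, the set $S_\gamma$ is empty.*
3. *If a linear method has risk $O(1/n)$ at even one teacher, then the teachers for which its risk tends to zero use only finitely many directions in total.*

The proof is in Appendix C. As an example, take $d=m=10$, as in the experiment of [2]. The teachers form a set of dimension $100$. Whatever kernels are used, the rate $n^{-1/2}$ holds on a set of dimension at most $40$. The rate $(\log n)/n$ holds on a set of dimension at most $10$, which is already accounted for by the lengths of the ten neurons.

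The next theorem measures the exceptional teachers at a finite sample size. It concerns the realized error, so it also limits success through a lucky sample. Call a prior $\pi$ on $\Theta$ *$B$-spread* if, for all $u_1,\dots,u_m\in\mathbb P$ and $\delta>0$,
$$\pi\{\angle(w_j,u_j)\le\delta\text{ for all }j\}\le B\,\delta^{m(d-1)} .$$
The uniform prior on $\Theta$ is $C$-spread. The uniform prior on $G_\rho$ is $C\rho^{-m(d-1)}$-spread, because each column is confined to a set of volume $O(\rho\delta^{d-1})$.

**Theorem 4.** *Draw $\theta$ from a $B$-spread prior, and then draw the data. For every affine estimator and every $\varepsilon\ge1/n$,*
$$\Pr\big(\|\hat f-f_\theta\|^2\le\varepsilon\big)\le CB\,\big(n\,\varepsilon^{(d+2)/3}\big)^m .$$
*For the uniform prior on $\Theta$ and $C/n\le\varepsilon\le n^{-3/(d+2)}$, some $\hat f_\mu$ attains this bound up to a constant factor.*

**Corollary 2.** *Fix any linear method. For almost every teacher,*
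$$\limsup_{n\to\infty}n^{3/(d+2)}R(\hat f_n,\theta)>0 .$$
*For almost every teacher it also holds almost surely that $\|\hat f_n-f_\theta\|^2>n^{-3/(d+2)}/\log n$ for all $n$ outside a set of density zero.*

Both statements are proved in Appendix D. They turn the worst-case separation of [2] into a separation at almost every teacher.

### 4.3 Excess risk with a learned kernel

In this subsection we also assume that the noise has a density $p$ with
$$\int\big(\sqrt{p(z+t)}-\sqrt{p(z)}\big)^2dz\le I_pt^2\qquad(t\in\mathbb R),\tag{1}$$
and constants may depend on $I_p$. An example is $p(z)=U^{-1}\cos^2(\pi z/2U)$ on $[-U,U]$.

**Theorem 5.** *For $n\geq 2$, $1\le n_0\le n/2$ and $M\ge1$,*
$$R_{\rm two}(n_0)\asymp\frac1n+\big(n\,n_0^{(d-1)/2}\big)^{-3/(d+2)},\qquad R_{\rm sel}(M)\asymp\frac1n+\big(n\,M^{1/m}\big)^{-3/(d+2)} .$$

The proof is in Appendix E. The rate $1/n$ is reached exactly when $n_0\gtrsim n^{2/3}$ in the first model, and exactly when $M\gtrsim n^{m(d-1)/3}$ in the second. The exponent $2/3$ does not depend on the dimension or the width. Thus a vanishing fraction of the labels is enough for feature learning. In contrast, tuning over $n^{o(1)}$ kernels does not change the exponent $3/(d+2)$.

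**Remark 2.** The constants in Theorems 2–5 are not optimized in $d$ and $m$, and we make no claim about running time. Kernel machines with non-quadratic losses or penalties are generally nonlinear in the labels. As in [2], they lie outside the class of linear estimators.

## 5 Conclusion

On two-layer ReLU teachers, a linear estimator is as powerful, up to constants, as a fixed list of neurons. Its variance pays for the length of the list, and its squared bias pays for the cube of the distance from the teacher to the list. This description yields the minimax risk of every subclass and the dimension of the set of teachers learned at each rate. It also shows that learning the kernel from order $n^{2/3}$ labels is necessary and sufficient for the parametric rate.

## Appendix A. Proof of Theorem 1

We first average out the design.

**Lemma 1.** *Suppose an affine estimator has finite risk at some teacher. Then there are $g\in L_2(P_X)$ and an operator $T$ on $L_2(P_X)$ such that, for all $\theta$,*
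$$R(\hat f,\theta)\ge\|g+Tf_\theta-f_\theta\|^2+\frac{v^2}n\|T\|_{\rm HS}^2 .$$
*If the estimator is linear, then $g=0$.*

*Proof.* Averaging over the noise gives
$$R(\hat f,\theta)=\mathbb E\Big\|\varphi_0+\sum_{i=1}^nf_\theta(x_i)\varphi_i-f_\theta\Big\|^2+v^2\sum_{i=1}^n\mathbb E\|\varphi_i\|^2 .$$
In particular, all $\varphi_i$ are square integrable. Put $g=\mathbb E\varphi_0$ and $Tf=\sum_i\mathbb E[f(x_i)\varphi_i]$. Jensen's inequality handles the first term. The integral kernel of $T$ is $\sum_i\mathbb E[\varphi_i(X,x)\mid x_i=x']$, whose squared $L_2$ norm is at most $n\sum_i\mathbb E\|\varphi_i\|^2$. ∎

The next lemma extracts well-conditioned teachers from any set with many directions. Using high frequencies to separate points is classical [17], and it is applied to neurons in [23]. The additional difficulty here is that different teachers may share neurons or have arbitrarily close ones.

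**Lemma 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $J\ge2$ be an integer, and let*
$$0<\lambda\le\lambda_0:=\frac{c_0\sigma_0^5}{d\log^{3/2}(2m/\sigma_0)},\qquad\delta=C_0\Big(\frac{d\lambda}{\sigma_0^2}\Big)^{1/3}\sqrt{\min\{d,\log J\}} .$$
*For every $G\subset\Theta$, either $N(\mathrm{Dir}(G),\delta)<J$, or $G$ contains at least $\sigma_0J/(32m)$ teachers whose Gram matrix in $L_2(P_X)$ is $\succeq\lambda I$. Moreover, every teacher satisfies $\|f_\theta\|^2\ge\lambda_0$.*

*Proof.* **Step 1: expansion of the kernel.** For unit vectors with $\langle w,w'\rangle=t$, the arc-cosine formula (see [2]) gives
$$2\pi d\,\langle\phi_w,\phi_{w'}\rangle=\frac{\pi t}2+\sqrt{1-t^2}+t\arcsin t=1+\frac{\pi t}2+\sum_{\ell\ge1}c_\ell t^{2\ell}.$$
The second derivative of this function is $(1-t^2)^{-1/2}$, so
$$c_\ell=\binom{2\ell-2}{\ell-1}\frac{4^{1-\ell}}{2\ell(2\ell-1)}\ge\frac18\ell^{-5/2}.$$
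Hence, for unit vectors $z_r$, real numbers $\beta_r$ and any integer $L\ge1$,
$$\Big\|\sum_r\beta_r\phi_{z_r}\Big\|^2\ge\frac1{24\pi dL^{3/2}}\ \inf_{\ell\ge L}\Big\|\sum_r\beta_rz_r^{\otimes2\ell}\Big\|^2.\tag{2}$$

Take $L=\lfloor(\sigma_0^2/(768\pi d\lambda))^{2/3}\rfloor$. For small $c_0$ and large $C_0$, we have
$$L\ge1,\qquad m(1-\sigma_0^2)^{2L}\le\sigma_0/2,\qquad L\delta^2\ge16\min\{d,\log J\}.$$

Write a teacher as $\sum_jb_j\phi_{\bar w_j}$ with unit vectors $\bar w_j$ and $\sigma_0\le|b_j|\le1$. The matrix $(\bar w_j)_j$ has smallest singular value at least $\sigma_0$. Thus $|\langle\bar w_j,\bar w_{j'}\rangle|\le1-\sigma_0^2$ for $j\ne j'$. For every $j'$ and $\ell\ge L$, it follows that
$$\Big|\sum_jb_j\langle\bar w_j,\bar w_{j'}\rangle^{2\ell}\Big|\ge\sigma_0/2.\tag{3}$$
Taking $\lambda=\lambda_0$, (2) and (3) prove the last assertion.

**Step 2: separated directions.** Suppose $N(\mathrm{Dir}(G),\delta)\ge J$. Greedy selection gives unit vectors $u_1,\dots,u_J$ whose lines lie in $\mathrm{Dir}(G)$ and are $\delta$-separated. We claim that
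$$\sum_i\langle w,u_i\rangle^{2L}\le2\qquad\text{for every unit }w.\tag{4}$$

At most one $u_i$ has $\angle(w,u_i)<\delta/2$. Since $\cos^{2L}\alpha\le e^{-L\alpha^2}$ on $[0,\pi/2]$, the others contribute at most $Je^{-L\delta^2/4}$. This proves (4) when $\log J\le d$.

Otherwise, a volume comparison shows that at most $(1+\pi\alpha/\delta)^d$ of the lines are within angle $\alpha$ of $w$. For $r\geq1$, the shell $r\delta/2\le\angle(w,u_i)<(r+1)\delta/2$ therefore contributes at most $e^{\pi dr-4dr^2}$. These numbers sum to less than one, which proves (4).

**Step 3: thinning.** For each $i$, choose a teacher $f_i=\sum_jb_{ij}\phi_{\bar w_{ij}}$ from $G$ with a neuron on the line of $u_i$. For $i\ne i'$, put
$$E_{ii'}=\sum_j\langle\bar w_{ij},u_{i'}\rangle^{2L}.$$
By (4), $\sum_{i\ne i'}E_{ii'}\le2mJ$.

Keep each index independently with probability $q=\sigma_0/(16m)$. Then delete every kept $i$ for which the sum of $E_{ii'}+E_{i'i}$ over kept $i'\ne i$ exceeds $\sigma_0/2$. The expected number of deletions is at most $8mJq^2/\sigma_0=qJ/2$. Some outcome therefore leaves a set $\mathcal I$ with $|\mathcal I|\ge\sigma_0J/(32m)$.

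Given $\alpha\in\mathbb R^{\mathcal I}$ and $\ell\ge L$, let
$$S=\sum_{i\in\mathcal I}\alpha_i\sum_jb_{ij}\bar w_{ij}^{\otimes2\ell},\qquad Y=\sum_{i\in\mathcal I}s_i\alpha_iu_i^{\otimes2\ell},$$
where $s_i$ is the sign of $\sum_jb_{ij}\langle\bar w_{ij},u_i\rangle^{2\ell}$. By (3) and the deletion rule,
$$\langle S,Y\rangle\ge\frac{\sigma_0}2\|\alpha\|^2-\sum_{i\ne i'\in\mathcal I}\frac{\alpha_i^2+\alpha_{i'}^2}2E_{ii'}\ge\frac{\sigma_0}4\|\alpha\|^2 .$$
By (4), $\|Y\|^2\le2\|\alpha\|^2$. Hence $\|S\|^2\ge\sigma_0^2\|\alpha\|^2/32$, and (2) gives $\|\sum_i\alpha_if_i\|^2\ge\lambda\|\alpha\|^2$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $G=\{\theta:R(\hat f,\theta)\le\varepsilon\}$ with $\lambda=8\varepsilon$. The first alternative is the desired conclusion.

The second alternative gives teachers $f_1,\dots,f_k$ from $G$ with $k\ge4+4n\varepsilon/v^2$. Let
$$\mathcal U=\Big\{\sum_i\alpha_if_i:\ \sum_i\alpha_i=0\Big\},\qquad\zeta_i=g+Tf_i-f_i .$$
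On $\mathcal U$, the operator $T-I$ sends $\sum_i\alpha_if_i$ to $\sum_i\alpha_i\zeta_i$. The map from a function to its coefficients $\alpha$ has norm at most $\lambda^{-1/2}$. Thus
$$\|(T-I)|_{\mathcal U}\|_{\rm HS}^2\le\lambda^{-1}\sum_i\|\zeta_i\|^2\le\frac k8\le\frac{k-1}4 .$$
Since $\dim\mathcal U=k-1$, the triangle inequality gives $\|T\|_{\rm HS}^2\ge(k-1)/4>n\varepsilon/v^2$. This contradicts Lemma 1. ∎

## Appendix B. Proof of Theorem 2

For $t>0$, define
$$D_\mu(t)=\inf_V\Big\{\dim V+t\int\mathrm{dist}(\phi_w,V)^2d\mu(w)\Big\},$$
where $V$ ranges over finite-dimensional subspaces of $L_2(P_X)$. The following bound uses exchangeability in the manner of [16].

**Lemma 3.** *For every $\mu$ and $\theta$,*
$$R(\hat f_\mu,\theta)\le4\inf_h\Big\{\|f_\theta-h\|^2+\frac{\|h\|_\mu^2}n\Big\}+\frac{4v^2D_\mu(n)}n .$$

*Proof.* Draw $n+1$ observations. Let $\mathbf K$ be their kernel matrix, and put $\mathbf B=(I+\mathbf K)^{-1}$ and $\mathbf f=(f_\theta(x_i))_i$. Let $\hat f^{(-i)}$ be the estimator computed without observation $i$. Block inversion gives $\mathbf B_{ii}\ge(1+\mathbf K_{ii})^{-1}\ge1/2$ and
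$$f_\theta(x_i)-\hat f^{(-i)}(x_i)=\mathbf B_{ii}^{-1}\Big((\mathbf{Bf})_i+\sum_{j\ne i}\mathbf B_{ij}\xi_j\Big).$$
Squaring and averaging over $i$ yields
$$R(\hat f_\mu,\theta)\le\frac4{n+1}\,\mathbb E\big[\|\mathbf{Bf}\|^2+v^2\|I-\mathbf B\|_{\rm HS}^2\big].$$

For the first term,
$$\|\mathbf{Bf}\|^2\le\mathbf f^\top\mathbf{Bf}=\min_h\Big\{\sum_i(f_\theta-h)(x_i)^2+\|h\|_\mu^2\Big\}.$$
For the second, let $Q$ project onto the orthogonal complement of $\{(h(x_i))_i:h\in V\}$. In terms of the eigenvalues of $\mathbf K$,
$$\|I-\mathbf B\|_{\rm HS}^2\le\sum_i\min\{1,\lambda_i(\mathbf K)\}\le\dim V+\mathrm{tr}(Q\mathbf KQ).$$
The last trace has expectation at most $(n+1)\int\mathrm{dist}(\phi_w,V)^2d\mu$. Taking expectations completes the proof. ∎

Next we interpolate locally in the weights, as in [19].

**Lemma 4.** *Let $\Lambda\subset\mathbb P$ be finite and $0<\delta\le1$. There is a set $\Lambda^\delta$ of at most $2d|\Lambda|$ unit vectors, each within angle $\delta$ of $\Lambda$, with the following property. If $t\ge1$ and $w$ is a unit vector with $\angle(w,\Lambda)\le t\delta$, then there are coefficients $c_z$ with*
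$$\sum_{z\in\Lambda^\delta}|c_z|\le Ct,\qquad\Big\|\phi_w-\sum_{z\in\Lambda^\delta}c_z\phi_z\Big\|^2\le C(t\delta)^3 .$$

*Proof.* For each of the two unit vectors $u$ on each line of $\Lambda$, choose an orthonormal basis $u,q_2,\dots,q_d$. Put $u$ and the normalizations of the vectors $u+\delta q_l$ into $\Lambda^\delta$.

Given $w$, take $u$ at spherical distance at most $t\delta$ from it. Expand $w=\sum_zc_zz$ in the $d$ vectors attached to $u$. Since $|\langle w,q_l\rangle|\le t\delta$, we have $\sum_z|c_z|\le Ct$.

The function $\psi_z(x)=\mathbf 1\{\langle u,x\rangle>0\}\langle z,x\rangle$ is linear in $z$. If a unit vector $z$ is at spherical distance $\alpha$ from $u$, then $\phi_z-\psi_z$ is bounded by $\alpha$ and supported on a set of probability $\alpha/\pi$. Hence $\|\phi_z-\psi_z\|\le\alpha^{3/2}$. Since $\psi_w=\sum_zc_z\psi_z$,
$$\Big\|\phi_w-\sum_zc_z\phi_z\Big\|\le(t\delta)^{3/2}+Ct\delta^{3/2}.\qquad∎$$

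Suppose all neurons of $\theta$ are within $t\delta$ of $\Lambda$, and $\mu$ dominates $\omega$ times the uniform law on $\Lambda^\delta$. Since $\|\sum_zc_z\phi_z\|_\mu^2\le\sum_zc_z^2/\mu(\{z\})$, Lemma 4 gives
$$\inf_h\Big\{\|f_\theta-h\|^2+\frac{\|h\|_\mu^2}n\Big\}\le Ct^3\Big(\delta^3+\frac{|\Lambda|}{\omega n}\Big).\tag{5}$$
If $\mu$ is exactly uniform on $\Lambda^\delta$, then $D_\mu(n)\le2d|\Lambda|$, and Lemma 3 gives
$$R(\hat f_\mu,\theta)\le Ct^3\Big(\delta^3+\frac{|\Lambda|}n\Big).\tag{6}$$

*Proof of Theorem 2.* The upper bound is (6), with $t=1$ and $\Lambda$ a minimal $\delta$-cover of $\mathrm{Dir}(G)$.

For the lower bound, distinguish the cases $\|T\|_{\rm HS}\le1/2$ and $\|T\|_{\rm HS}>1/2$ in Lemma 1. Every linear estimator satisfies
$$R(\hat f,\theta)\ge\min\{\lambda_0/4,\ v^2/(4n)\}\ge c/n\qquad\text{for all }\theta.\tag{7}$$
Let $\varepsilon=\sup_{\theta\in G}R(\hat f,\theta)$. If $\varepsilon$ exceeds a small constant, take $\delta=1$. Otherwise, Theorem 1 and (7) give $N(\mathrm{Dir}(G),\delta)\le Cn\varepsilon$ for some $\delta\le\min\{1,C\varepsilon^{1/3}\}$. In both cases $\delta^3+N(\mathrm{Dir}(G),\delta)/n\le C\varepsilon$. ∎

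## Appendix C. Proof of Theorem 3

**Upper bounds in parts 1 and 2.** By (7), $S_\gamma$ is empty for $\gamma>1$. For $\gamma\le1$, it is the union over $b\in\mathbb N$ of the sets
$$S_{\gamma,b}=\{\theta:\ R(\hat f_n,\theta)\le bn^{-\gamma}\text{ for all }n\ge b\}.$$
For all large $n$, Theorem 1 covers $\mathrm{Dir}(S_{\gamma,b})$ by $O(n^{1-\gamma})$ balls of radius $O(n^{-\gamma/3})$. Its upper box dimension is therefore at most $s=3/\gamma-3$. Hence $\dim_P\mathrm{Dir}(S_\gamma)\le s$, which is the upper bound in part 1.

Up to finitely many signs, a teacher is specified by $m$ directions and $m$ lengths. Thus $S_{\gamma,b}$ has upper box dimension at most $m(s+1)$. It follows that $\dim_HS_\gamma\le m\min\{d,s+1\}$.

**Attainment in part 1.** Fix $s>s'>\dim_P\mathrm{Dir}(G)$. Write $\mathrm{Dir}(G)$ as an increasing union of nonempty sets $A_k$ of upper box dimension less than $s'$. For $j\ge1$, choose a $2^{-j}$-net $\Lambda_{kj}\subset A_k$ with at most $C_k2^{js'}$ points. Let $\mu_{kj}$ be the uniform law on $\Lambda_{kj}^{2^{-j}}$, and set
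$$\mu_k=\sum_{j\ge1}\frac{\mu_{kj}}{j(j+1)} .$$

We claim that $D_{\mu_k}(t)\le C_k't^{s/(3+s)}$ for all $t>0$. For $t\le1$, take $V=\{0\}$. For $t>1$, choose $j_*\ge1$ with $2^{j_*}\asymp t^{1/(3+s)}$. Let $V$ be spanned by the neurons at the atoms of the $\mu_{kj}$ with $j\le j_*$. Its dimension is $O(2^{j_*s})$. Every other atom is within $2^{1-j_*}$ of $\Lambda_{kj_*}$. By Lemma 4, its neuron has squared distance $O(2^{-3j_*})$ from $V$. This proves the claim.

Choose positive weights $p_k$ with $\sum_kp_k=1$ and $\sum_kC_k'p_k^{s/(3+s)}<\infty$, and put $\mu=\sum_kp_k\mu_k$. Add the subspaces constructed above for $t=np_k$, of which only finitely many are nonzero. This gives $D_\mu(n)=O(n^{s/(3+s)})$.

Any $\theta\in G$ has all its directions in one $A_k$. Apply (5) with $\Lambda=\Lambda_{kj}$, $\delta=2^{-j}\asymp n^{-1/(3+s)}$ and $\omega=p_k/(j(j+1))$. Since $s'<s$, Lemma 3 yields $R(\hat f_\mu,\theta)=O(n^{-3/(3+s)})$. The measure $\mu$ does not depend on $n$, and $s$ may be arbitrarily close to $\dim_P\mathrm{Dir}(G)$.

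**Attainment in part 2.** Fix a nondegenerate compact interval $I_0\subset(\sigma_0,1)$. Let $e_1,\dots,e_d$ be the standard basis. For subsets $A_j$ of sufficiently small spherical caps around $e_j$, the set
$$G(A_1,\dots,A_m)=\{(a,W):\ w_j=r_ju_j,\ r_j\in I_0,\ u_j\in A_j\}\tag{8}$$
is contained in $\Theta$.

Put $s=\min\{d-1,3/\gamma-3\}$. Choose each $A_j$ to have Hausdorff dimension $s$ and covering numbers $O(\delta^{-s})$. A point, a bi-Lipschitz copy of a self-similar Cantor set, or a cap will do. The inequality $\dim_H(A\times A')\ge\dim_HA+\dim_HA'$ [8] shows that (8) has dimension at least $m(s+1)$. Theorem 2 gives a method with risk $O(n^{-3/(3+s)})=O(n^{-\gamma})$ on it.

**Part 3.** By Lemma 1, the operators $T_n$ of the method satisfy $\limsup_n\|T_n\|_{\rm HS}<\infty$. Let $\mathcal V$ be the linear span of the teachers whose risk tends to zero. Then $T_nf\to f$ for all $f\in\mathcal V$. Testing on finite orthonormal systems gives $\dim\mathcal V\le\limsup_n\|T_n\|_{\rm HS}^2$.

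So finitely many teachers span $\mathcal V$, and every function in $\mathcal V$ is smooth outside their hyperplanes $w_j^\perp$. The hyperplanes of a single teacher are distinct, so it is non-differentiable at generic points of each of them. The directions of any teacher in $\mathcal V$ must therefore belong to this finite collection. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 2

We use Talagrand's inequality [20]. If $Y$ is a convex $\tau$-Lipschitz function of independent variables in $[-U,U]$, then
$$\Pr(|Y-\mathrm{med}\,Y|\ge t)\le4e^{-t^2/(16U^2\tau^2)} .$$
In particular, $|(\mathbb EY^2)^{1/2}-\mathrm{med}\,Y|\le C\tau$ when $Y\ge0$. For $Y=\|z+A'\xi\|$ with $\|A'\|_2\le\tau$, we obtain
$$\Pr\big(Y^2\le\tfrac14\mathbb EY^2\big)\le Ce^{-c\,\mathbb EY^2/\tau^2},\qquad\mathbb EY^2=\|z\|^2+v^2\|A'\|_{\rm HS}^2.\tag{9}$$

*Proof of Theorem 4.* Taking $\delta=\pi/2$ in the definition shows that $B\ge c$. The claimed bound is thus at least of order $n^{-m(d-1)/3}$, and it absorbs the failure probability in Lemma 5 (Appendix F). We condition on a design satisfying that lemma.

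Write $\hat f=g+Ay$ with $A:\mathbb R^n\to L_2(P_X)$, and write $h_X=(h(x_i))_i$. Put $\tau=(48n)^{-1/2}$, and let $r$ be the number of singular values of $A$ above $\tau$. Let $Q$ project onto the orthogonal complement of the corresponding left singular vectors, so that $\|QA\|_2\le\tau$. Define
$$\zeta_\theta=Q\big(g+A(f_\theta)_X-f_\theta\big),\qquad t(\theta)=\max\{r,\ n\|\zeta_\theta\|^2\}.$$

**Step 1: a large $t(\theta)$ makes success unlikely.** Apply (9) to $Y=\|Q(\hat f-f_\theta)\|$. If $\|\zeta_\theta\|^2\ge4\varepsilon$, the probability of error at most $\varepsilon$ is at most $Ce^{-cn\|\zeta_\theta\|^2}$.

Next, choose a contraction $Q'$ such that $Q'A$ has $r$ singular values equal to $\tau$ and all others zero. Apply (9) to $Y=\|Q'(\hat f-f_\theta)\|$. If $v^2r\tau^2\ge4\varepsilon$, the same probability is at most $Ce^{-cr}$.

For a suitable constant $C_1\ge1$, the two bounds give
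$$\Pr\big(\|\hat f-f_\theta\|^2\le\varepsilon\mid X,\theta\big)\le Ce^{-ct(\theta)}\qquad\text{if }t(\theta)\ge t_0:=C_1n\varepsilon.\tag{10}$$

**Step 2: few teachers have a small $t(\theta)$.** We claim that for all $t\ge1$,
$$\pi\{t(\theta)\le t\}\le CB\,t^m(t/n)^{m(d-1)/3}.\tag{11}$$
We may assume $r\le t$, since otherwise the set is empty. Put $k=\lceil16t\rceil$. If $k/n>\min\{1,\lambda_0\}$, then (11) is trivial.

Otherwise, apply Lemma 2 to $\{\theta:t(\theta)\le t\}$ with $\lambda=k/n$ and $J=\lceil32mk/\sigma_0\rceil$. Under the first alternative, all its directions lie in $Ct$ balls of radius $C(t/n)^{1/3}$. A union bound over $m$-tuples of these balls proves (11).

Under the second alternative, the set contains $k$ teachers $\theta_1,\dots,\theta_k$ with Gram matrix $\succeq(k/n)I$. Let $\mathcal U$ consist of the functions $h=\sum_i\alpha_if_{\theta_i}$ with $\sum_i\alpha_i=0$ and $Qh=h$. Then $\dim\mathcal U\ge k-r-1\ge7k/8$, and on $\mathcal U$ we have
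$$h=QAh_X-\sum_i\alpha_i\zeta_{\theta_i}.$$
Take Hilbert–Schmidt norms of these three operators on $\mathcal U$. By Lemma 5,
$$\sqrt{7k/8}\le\tau\sqrt{3nk}+\sqrt{\frac nk\cdot k\cdot\frac tn}\le\frac{\sqrt k}4+\frac{\sqrt k}4 .$$
This is impossible, so (11) holds.

**Step 3: summation.** Split the teachers according to whether $t(\theta)\le t_0$ or $2^it_0<t(\theta)\le2^{i+1}t_0$ for some $i\geq0$. By (10) and (11), the probability of error at most $\varepsilon$ is bounded by
$$CB\,n^{-m(d-1)/3}\,t_0^{m(d+2)/3}\Big(1+\sum_{i\ge0}2^{(i+1)m(d+2)/3}e^{-c2^it_0}\Big).$$
The series is bounded because $t_0\ge1$. Substituting $t_0=C_1n\varepsilon$ proves the upper bound.

**Sharpness.** In (8), take caps of radius $\rho$, where $\rho^{d-1}=c_1n\varepsilon^{(d+2)/3}$ and $c_1$ is small. This set has prior mass at least $c\rho^{m(d-1)}$. By Theorem 2, some $\hat f_\mu$ has risk at most $C(n^{-1}+c_1^{3/(d+2)}\varepsilon)\le\varepsilon/2$ on it. By Markov's inequality, its error is at most $\varepsilon$ with probability at least $1/2$ at each of these teachers. ∎

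*Proof of Corollary 2.* Use the uniform prior $\pi$. Let $E$ be the set on which $R(\hat f_n,\theta)=o(n^{-3/(d+2)})$. For any $\eta>0$, the error at each $\theta\in E$ is at most $\eta n^{-3/(d+2)}$ with probability tending to one. Fatou's lemma and Theorem 4 give $\pi(E)\le C\eta^{m(d+2)/3}$. Hence $\pi(E)=0$.

Let $E_n$ be the event that the error is at most $n^{-3/(d+2)}/\log n$. For large $n$, Theorem 4 gives $\Pr(E_n)\le C(\log n)^{-4/3}$. Therefore $\sum_n\mathbf 1_{E_n}/n<\infty$ almost surely. Kronecker's lemma and Fubini's theorem give the second assertion. ∎

## Appendix E. Proof of Theorem 5

**Lower bounds.** By (1), the total variation distance between the laws of $k$ observations under $\theta$ and $\theta'$ is at most $C\sqrt k\,\|f_\theta-f_{\theta'}\|$. Fix an interior point $\theta_0$ of $\Theta$. Comparing $f_{\theta_0}$ with $(1+cn^{-1/2})f_{\theta_0}$ gives the usual two-point lower bound $c/n$ for all estimators. We therefore only need the second term of each rate when it exceeds a large multiple of $1/n$.

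For selection estimators, use the uniform prior. By Theorem 4, the probability that at least one of the $M$ candidates has error at most $\varepsilon$ is at most $CM(n\varepsilon^{(d+2)/3})^m$. This is at most $1/2$ for $\varepsilon=c(nM^{1/m})^{-3/(d+2)}$. Hence the risk is at least $\varepsilon/2$, whatever the selection rule.

For two-phase estimators, use the uniform prior on the ball of radius $\rho=c/\sqrt{n_0}$ around $\theta_0$. Generating the first $n_0$ observations from $\theta_0$ instead of $\theta$ changes any probability by at most $1/4$. After this change, these observations are independent of $\theta$. Conditionally on them, the estimator is affine in a sample of size $n-n_0\geq n/2$. Theorem 4 bounds the original probability of error at most $\varepsilon$ by
$$\frac14+C\big(n\,\varepsilon^{(d+2)/3}\rho^{-(d-1)}\big)^m .$$
This is at most $1/2$ for $\varepsilon=c(\rho^{d-1}/n)^{3/(d+2)}$, which gives the claimed bound.

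**Upper bounds.** Suppose that at most half of the sample has been used to produce a set $\hat\Lambda$ of at most $m$ lines. Suppose also that, for some $\rho\le C$,
$$Z=\rho^{-1}\max_j\angle(w_j,\hat\Lambda)\qquad\text{satisfies}\qquad\sup_\theta\mathbb EZ^6\le C.\tag{12}$$

Fix $\delta\in(0,1]$. For each integer $i\ge0$ with $2^i\rho>4^i\delta$, take a $4^i\delta$-net of the $2^i\rho$-neighborhood of $\hat\Lambda$, with at most $C(2^{-i}\rho/\delta)^{d-1}$ points. Let $\Lambda$ be the union of $\hat\Lambda$ and these nets. Then
$$|\Lambda|\le C\big(1+(\rho/\delta)^{d-1}\big).$$
Taking the least $i\ge0$ with $2^i\ge Z$ shows that every teacher neuron is within $\max\{1,4Z^2\}\,\delta$ of $\Lambda$.

Run $\hat f_\mu$ on the unused observations, with $\mu$ uniform on $\Lambda^\delta$. By (6) and (12), the best choice of $\delta$ gives risk at most
$$C\inf_{0<\delta\le1}\Big\{\delta^3+\frac{1+(\rho/\delta)^{d-1}}n\Big\}\lesssim\frac1n+\Big(\frac{\rho^{d-1}}n\Big)^{3/(d+2)}.\tag{13}$$

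For two-phase estimators, Lemma 6 (Appendix F) provides (12) with $\rho=n_0^{-1/2}$, and (13) is the claimed rate.

For selection estimators, fix a net of $\mathbb P$ with at most $M^{1/m}$ points and radius $CM^{-1/(m(d-1))}$. Apply Lemma 6 to the first $\lfloor n/2\rfloor$ observations, and round each of the $m$ lines to the net. Then (12) holds with
$$\rho=\max\{M^{-1/(m(d-1))},\ n^{-1/2}\}.$$
There are at most $M$ possible sets $\hat\Lambda$, and each determines one linear estimator. Again (13) gives the claimed rate. ∎

## Appendix F. Auxiliary lemmas

### F.1 A uniform sampling bound

The teachers in Step 2 of Appendix D depend on the design. We therefore need a bound that holds for all of them at once.

**Lemma 5.** *With probability at least $1-C\exp(-cn^{2/(d+1)})$, the following holds for every $k\le n$ and all teachers $f_1,\dots,f_k$ with Gram matrix $\Gamma\succeq(k/n)I$. The map $h\mapsto h_X$ from their span to $\mathbb R^n$ has squared Hilbert–Schmidt norm at most $3nk$.*

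*Proof.* We may assume that $n$ is large. Put $F=(f_1,\dots,f_k)^\top$ and $\kappa(x)=F(x)^\top\Gamma^{-1}F(x)$. The squared norm in question is $\sum_i\kappa(x_i)$, and $\mathbb E\kappa(x)=k$. Also, $\kappa(x)$ is the largest value of $h(x)^2$ over unit-norm $h$ in the span.

First fix a tuple with $\Gamma\succeq(k/2n)I$. A unit-norm function $h=\sum_i\alpha_if_i$ has $\sum_i|\alpha_i|\le\sqrt{2n}$. Its supremum norm $H$ and its Lipschitz constant are therefore at most $m\sqrt{2n}$. So $|h|\ge H/2$ on a cap of radius $cH/\sqrt n$, which gives $1\ge cH^2(H/\sqrt n)^{d-1}$. It follows that $0\le\kappa\le Cn^{(d-1)/(d+1)}$. Chernoff's inequality yields
$$\Pr\Big(\sum_i\kappa(x_i)>2nk\Big)\le\exp\big(-ckn^{2/(d+1)}\big).$$

An $n^{-3}$-net of $\Theta$ has at most $e^{Ck\log n}$ tuples of length $k$. A union bound over these tuples and over $k$ has the stated failure probability.

Finally, round an arbitrary tuple with $\Gamma\succeq(k/n)I$ to the net. This changes $F(x)$ by $O(\sqrt k\,n^{-3})$ and $\Gamma$ by $O(kn^{-3})$ in operator norm. The new Gram matrix is thus $\succeq(k/2n)I$, and $\kappa$ changes uniformly by $O(1/n)$. This proves the bound $3nk$. ∎

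### F.2 A pilot estimator of the directions

The following construction is a method of moments, in the spirit of the tensor initialization of [22].

**Lemma 6.** *From $k$ observations one can construct a set $\hat\Lambda$ of $m$ lines such that*
$$\sup_{\theta\in\Theta}\mathbb E\max_j\angle(w_j,\hat\Lambda)^6\le Ck^{-3}.$$

*Proof.* Write $f_\theta=\sum_jb_j\phi_{\bar w_j}$ as in Lemma 2, and put $\mathcal T(\theta)=\sum_jb_j\bar w_j^{\otimes4}$. For a standard Gaussian vector $\mathbf g$ and the fourth Hermite tensor $\mathrm{He}_4$,
$$\mathbb E[f_\theta(\mathbf g)\,\mathrm{He}_4(\mathbf g)]=-(2\pi)^{-1/2}\,\mathcal T(\theta).$$
By homogeneity we can integrate out $\|\mathbf g\|$. This gives a bounded tensor-valued function $\Psi$ on the sphere, independent of $\theta$, with $\mathbb E[y_i\Psi(x_i)]=\mathcal T(\theta)$.

Let $\hat{\mathcal T}=k^{-1}\sum_{i\le k}y_i\Psi(x_i)$, and let $\hat\theta$ minimize $\|\mathcal T(\cdot)-\hat{\mathcal T}\|$ over a finite $1/k$-net of $\Theta$. Then
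$$\eta:=\|\mathcal T(\hat\theta)-\mathcal T(\theta)\|\le2\|\hat{\mathcal T}-\mathcal T(\theta)\|+C/k .$$
Hoeffding's inequality gives $\mathbb E\eta^6\le Ck^{-3}$. Let $\hat w_1,\dots,\hat w_m$ be the normalized neurons of $\hat\theta$, and let $\hat\Lambda$ consist of their lines.

Fix $j$, and choose $z$ with $\langle z,\bar w_l\rangle=\mathbf 1\{l=j\}$ and $\|z\|\le1/\sigma_0$. Contracting both tensors twice with $z$ gives, for some real numbers $c_l$,
$$\Big\|b_j\bar w_j\bar w_j^\top-\sum_lc_l\hat w_l\hat w_l^\top\Big\|_2\le\eta/\sigma_0^2 .$$
The first matrix has rank one. The second singular value of the sum is at least $\sigma_0^2$ times the second largest $|c_l|$. Hence all $c_l$, except possibly one with index $l_*$, are $O(\eta)$.

Multiplying on the left by the projection onto $\hat w_{l_*}^\perp$ gives $|b_j|\sin\angle(\bar w_j,\hat w_{l_*})\le C\eta$. Since $|b_j|\ge\sigma_0$, the lemma follows. ∎
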